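\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite,bm,enumitem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\sign}{Sgn}
\begin{document}
\title{The Minimal Order of Distributed Dynamics for Optimization with Coupled Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how many states an agent must keep, besides its decision, for a distributed continuous-time algorithm to solve convex problems with $M$ coupled inequality constraints exactly and from every initial state. Standard designs keep $2M$. The algorithm of Liang, Zeng and Hong keeps $M$, by means of sign functions whose values are shared by the two ends of each link. We show that $M$ is optimal. Without shared switching, we show that the optimal number over graphs of maximum degree $\Delta\ge2$ is $\lceil\min\{\Delta,4\}M/2\rceil$. The upper bounds come from a Lagrangian function in which multipliers and flows are kept by alternate agents. The lower bounds follow from a fixed-point argument and cover nonlinear and nonsmooth dynamics.
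\end{abstract}

\section{Introduction}
Resource allocation over a network leads to convex problems in which agents with private costs share $M$ constraints. A distributed continuous-time algorithm for such a problem gives each agent some dynamic states in addition to its decision. Their number, the \emph{order} of the algorithm, counts the extra integrators that the agent has to implement.

The usual exact design has order $2M$. Each agent keeps a local multiplier and an integral state that removes the disagreement between multipliers; see \cite{Yi} and \cite[Remark 2]{LZCH}. The continuous dynamics in \cite{Yun,LZCH} drop the integral state and reach only an approximate solution. Liang, Zeng and Hong \cite{LZH} obtained an exact algorithm of order $M$ by adding a nonsmooth penalty to the Lagrangian function, which couples neighboring multipliers through sign functions. As for lower bounds, \cite[Corollary 6]{SVL} excludes single-state algorithms for consensus optimization when the updates are linear, time-invariant and the same for all agents, and \cite[Theorem 6]{QuLi} excludes linear convergence for a related class. Mechanism theory bounds the total dimension of publicly exchanged messages \cite{MR}, also under stability requirements \cite{Jordan}. We know of no result giving the least order for coupled constraints on a graph, or showing whether the discontinuity in \cite{LZH} is needed.

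This note answers both questions. On a path or a cycle the discontinuity is not needed: we construct an exact algorithm of order $M$ with continuous coupling. Without shared switching, the least order is $\lceil 3M/2\rceil$ for graphs of maximum degree three, and $2M$ once degree four is allowed. Thus the usual design is optimal in its class on general graphs, and the sign coupling saves exactly one half. We also show that every exact algorithm that beats these bounds is fragile: it can rest at an infeasible point if the two ends of a single link resolve their switching separately.

Section II collects the tools, and Section III defines the class of algorithms. Section IV contains the design, its convergence and the lower bounds. Section V works out two examples, and Section VI concludes.

{\em Notations}: $\|\cdot\|$ is the Euclidean norm, $\bm 1$ is a vector of ones, and $[a]_+=\max\{a,0\}$ componentwise. For a closed convex set $C$, we write $P_C$, $\mathcal N_C$ and $d_C$ for the projection, the normal cone and the distance function. $\sign$ is the componentwise subdifferential of the absolute value.

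\section{Preliminaries}
In this section, we state the facts about differential inclusions and topology that are used later.

A set-valued map is called \emph{regular} if it is upper semicontinuous with nonempty compact convex values. For a regular $\mathcal F$ on a closed convex set $Z$, consider
\begin{equation}\label{eq:DI}
\dot z\in\mathcal F(z)-\mathcal N_Z(z),\qquad z\in Z.
\end{equation}
Solutions are absolutely continuous, and equilibria are constant solutions. For single-valued maps $F^n$, write $F^n\rightsquigarrow\mathcal F$ if $d_{\mathcal F(y)}(F^{n_l}(y_l))\to0$ whenever $n_l\to\infty$ and $y_l\to y$. This relation is preserved under sums.

The first lemma is drawn from \cite{AC,Brezis,Rock}.

\begin{lemma}\label{lem:DI}
~
\begin{enumerate}[leftmargin=*]
\item For every regular $\mathcal F$ there are locally Lipschitz maps $F^n\rightsquigarrow\mathcal F$.
\item If $\mathcal F$ is single-valued and locally Lipschitz in $z$ and a parameter, then \eqref{eq:DI} has unique solutions. They exist as long as they remain bounded, and they depend continuously on the initial state and the parameter.
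\item Let $z^n:[0,t_n]\to Z$ be uniformly bounded, with $\dot z^n\in v^n-\mathcal N_Z(z^n)$ and $t_n\to t_\infty\le\infty$. If the distance from $(z^n(t),v^n(t))$ to the graph of $\mathcal F$ tends to zero uniformly, then a subsequence is equi-Lipschitz and converges locally uniformly to a solution of \eqref{eq:DI}.
\item A continuous convex--concave function on a product of two closed convex sets has a maximal monotone saddle operator, normal cones included. Its descent--ascent inclusion has a unique global solution from every point of the domain of this operator, and the distance between two solutions is nonincreasing.
\end{enumerate}
\end{lemma}

In part 3), the normal vector is orthogonal to $\dot z^n$ almost everywhere, so both are bounded by $\|v^n\|$. The statement therefore reduces to the convergence theorem for bounded inclusions in \cite{AC}.

\begin{lemma}\label{lem:top}
In Euclidean spaces, the following hold.
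\begin{enumerate}[leftmargin=*]
\item Let $O$ be a bounded, relatively open subset of a closed convex set $C$. Let $\Psi:[0,1]\times\overline O\to C$ be continuous, with no fixed points in $\overline O\setminus O$. If $\Psi(0,\cdot)$ is a constant in $O$, then $\Psi(1,\cdot)$ has a fixed point \cite{GD}.
\item A locally Lipschitz map from a subset of $\mathbb R^a$ into $\mathbb R^{a'}$, $a<a'$, has an image of measure zero.
\item Let $\alpha,\beta$ be continuous on a compact set, and suppose that the value of $\alpha$ determines that of $\beta$. Then $\beta=U\circ\alpha$ for a globally defined continuous $U$ with compact support (Tietze's theorem). Such a $U$ is a uniform limit of Lipschitz maps.
\end{enumerate}
\end{lemma}

\section{Problem Formulation}
Agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, communicate over a graph $\mathcal G=(\mathcal V,\mathcal E)$. The \emph{data} of agent $i$ are a set $\Omega_i\subset\mathbb R^{n_i}$, a cost $f_i$ and a constraint map $\bm g_i=(g_{i1},\dots,g_{iM})^T$. With $\Omega=\prod_i\Omega_i$, the problem is
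\begin{equation}\label{eq:P}
\min_{\bm x\in\Omega}\ f(\bm x)\triangleq\sum_{i}f_i(x_i),\quad\text{s.t. }\ \bm g(\bm x)\triangleq\sum_i\bm g_i(x_i)\le\bm0 .
\end{equation}
We adopt the hypotheses of \cite{LZH}.

\begin{assumption}\label{as}
~
\begin{enumerate}[leftmargin=*]
\item (Convexity) Each $\Omega_i$ is compact and convex. On a neighborhood of it, $f_i$ is strictly convex and every $g_{ik}$ is convex.
\item (Slater point) $\bm g(\bar{\bm x})<\bm0$ at some $\bar{\bm x}$ in the relative interior of $\Omega$.
\item (Topology) $\mathcal G$ is undirected and connected.
\end{enumerate}
\end{assumption}

Then \eqref{eq:P} has a unique solution $\bm x^*$ and at least one multiplier $\lambda^*$. An \emph{instance} is a choice of data satisfying Assumption \ref{as} and $|g_{ik}|\le2$ on $\Omega_i$. This normalization only serves to admit algorithms that need a bound on the data to set a gain, such as that of \cite{LZH}.

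\begin{definition}\label{def:alg}
An \emph{algorithm} on $\mathcal G$ gives agent $i$ a state $z_i=(x_i,s_i)\in Z_i=\Omega_i\times S_i$, where $S_i\subset\mathbb R^{m_i}$ is a fixed nonempty closed convex set. It runs \eqref{eq:DI} on $Z=\prod_iZ_i$ with
\[
\mathcal F=\sum_{i\in\mathcal V}\mathcal F_i+\sum_{e\in\mathcal E}\mathcal F_e .
\]
The \emph{agent term} $\mathcal F_i$ acts only on $z_i$, and depends only on the states and data of $i$ and its neighbors. The \emph{link term} $\mathcal F_e$ acts only on the two ends of $e$, and depends only on their states and data. All terms are regular, jointly in the states and in constant vectors added to the maps $\bm g_i$. The \emph{order} is $\max_im_i$. The algorithm is \emph{unshared} if it has no link terms.
\end{definition}

A single-valued link term can be absorbed into the agent terms. Hence the unshared class contains all continuous distributed vector fields, and it also allows local projections and subgradients. It excludes only set-valued terms for which two agents must make a common selection.

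A \emph{conservation law} is a vector $c$ such that $c^T\dot s=0$ for every velocity allowed by \eqref{eq:DI}, at every state and in every instance. The sum of the integral states in the usual design is conserved in this way.

\begin{definition}\label{def:exact}
An algorithm is \emph{exact} if the following hold in every instance.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item Solutions exist from every initial state. Each extends to $[0,\infty)$ and converges to a Lyapunov stable equilibrium at which $\bm x=\bm x^*$.
\item If $\lambda^*$ is unique and has positive components, then two equilibria coincide whenever $c^Ts$ has the same value at both for every conservation law $c$.
\end{enumerate}
\end{definition}

The algorithm of \cite{LZH} has $s_i=\lambda_i\in\mathbb R^M_+$ and agent terms $(-\partial f_i-\partial\bm g_i\lambda_i)\times\{\bm g_i\}$. Its link terms are $\{(-Kv,Kv):v\in\sign(\lambda_i-\lambda_j)\}$, acting on $(\lambda_i,\lambda_j)$. For $K>2N\sqrt M$, the results of \cite[Section IV]{LZH} state that solutions exist, that the equilibria are the points $(\bm x^*,\lambda^*,\dots,\lambda^*)$, and that every solution converges to a stable equilibrium. It is therefore exact, of order $M$.

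Our goal is to find the least order of an exact algorithm, with and without link terms. The setting compares with earlier work as follows.
\begin{itemize}[leftmargin=*]
\item Unlike in \cite{SVL}, the dynamics may be nonlinear, nonsmooth, different at each agent and designed with full knowledge of $\mathcal G$.
\item Unlike in \cite{MR,Jordan}, messages are free, since an agent sees the whole state and data of each neighbor. Only storage is counted.
\item As in \cite{LZH}, the dynamics is time-invariant and information travels one hop. Schemes that use two rounds of communication to evaluate the vector field, such as \cite{Tan}, are not covered.
\end{itemize}

\section{Main results}
In this section, we first design unshared algorithms of low order and prove that they are exact. We then prove matching lower bounds.

\subsection{Staggered Lagrangian Function and Distributed Algorithm Design}
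Fix a spanning tree of $\mathcal G$. In this subsection and the next, leaves, neighbor sets $\mathcal N_i$ and degrees $d_i$ refer to this tree. For each constraint $k$, let $I_k$ and $J_k$ be the two color classes of the tree, in an order that may depend on $k$. The states belonging to constraint $k$ are as follows.
\begin{itemize}[leftmargin=*]
\item An agent $i\in I_k$ keeps a multiplier $\lambda_{ik}\ge0$.
\item An agent $j\in J_k$ keeps flows $(w_{jik})_{i\in\mathcal N_j}$ with sum zero, which amounts to $d_j-1$ states.
\item A leaf $j\in J_k$, whose flow is zero, keeps a filter state $\xi_{jk}\in\mathbb R$. We denote its neighbor by $j'$.
\end{itemize}
Let $I_k^0$ and $J_k^0$ be the sets of leaves in $I_k$ and $J_k$. Define the residuals
\begin{equation}\label{eq:r}
r_{ik}\triangleq g_{ik}(x_i)+\sum_{j\in\mathcal N_i}\Big(\frac{g_{jk}(x_j)}{d_j}+w_{jik}\Big),\qquad i\in I_k,
\end{equation}
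and write $g^k(\bm x)$ for the $k$th component of $\bm g(\bm x)$.

\begin{lemma}\label{lem:flow}
For fixed $\bm x$ and $k$, the map from the flows to $(r_{ik})_{i\in I_k}$ is a bijection onto the vectors with sum $g^k(\bm x)$.
\end{lemma}
\begin{IEEEproof}
Summing \eqref{eq:r} over $I_k$ gives $g^k(\bm x)$. A vector orthogonal to the range of the linear part is constant on each $\mathcal N_j$, $j\in J_k$, and hence on $I_k$. So the map is onto. Every edge has exactly one end in $J_k$, so the flow space has dimension $\sum_{j\in J_k}(d_j-1)=|I_k|-1$. Thus the map is also injective.
\end{IEEEproof}

Define the staggered Lagrangian function
\[
\mathcal H(\bm x,\bm w;\bm\lambda,\bm\xi)\triangleq f(\bm x)+\sum_{k=1}^M\Big(\sum_{i\in I_k}\lambda_{ik}r_{ik}+\frac12\sum_{i\in I_k^0}[r_{ik}]_+^2-\frac12\sum_{j\in J_k^0}(\lambda_{j'k}-\xi_{jk})^2\Big).
\]
It is convex in $(\bm x,\bm w)$ and concave in $(\bm\lambda,\bm\xi)$. Introduce the prices
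\[
\mu_{ik}\triangleq\begin{cases}\lambda_{ik}+[r_{ik}]_+,&i\in I_k^0,\\ \lambda_{ik},&i\in I_k\setminus I_k^0,\end{cases}
\qquad\quad
\mu_{jk}\triangleq\frac1{d_j}\sum_{i\in\mathcal N_j}\mu_{ik},\quad j\in J_k,
\]
which are nonnegative and are not stored. By the sum and chain rules, the descent--ascent dynamics of $\mathcal H$ is
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
\dot x_i&\in-\partial f_i(x_i)-\sum_k\mu_{ik}\,\partial g_{ik}(x_i)-\mathcal N_{\Omega_i}(x_i),&&i\in\mathcal V,\\
\dot\lambda_{ik}&\in r_{ik}+\sum_{j\in\mathcal N_i\cap J_k^0}(\xi_{jk}-\lambda_{ik})-\mathcal N_{\mathbb R_+}(\lambda_{ik}),&&i\in I_k,\\
\dot w_{jik}&=\mu_{jk}-\mu_{ik},&&j\in J_k,\ i\in\mathcal N_j,\\
\dot\xi_{jk}&=\lambda_{j'k}-\xi_{jk},&&j\in J_k^0.
\end{aligned}\right.
\end{equation}
The residual of a leaf involves only that leaf and its neighbor, so both can evaluate it. Every right-hand side therefore uses one-hop information. Each subgradient is selected by its own agent, so \eqref{eq:alg} is an unshared algorithm. Agent $i$ keeps
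\begin{equation}\label{eq:count}
m_i=\#\{k:i\in I_k\}+\max\{1,d_i-1\}\cdot\#\{k:i\in J_k\}
\end{equation}
states.

\begin{remark}
Splitting a coupled constraint by auxiliary flows is standard \cite{Yi,Tan}. Damping a saddle flow by a filter state, with an observability argument for convergence, appears in \cite{YM}. What lowers the order here is that no agent keeps both a multiplier and flows for the same constraint. Since multipliers are never adjacent, the usual Laplacian damping is unavailable, and we add damping only at the leaves.
\end{remark}

\subsection{Existence and Convergence}

\begin{theorem}\label{thm:conv}
Under Assumption \ref{as}, algorithm \eqref{eq:alg} has a unique global solution from every initial state and is exact.
\end{theorem}
\begin{IEEEproof}
By part 4) of Lemma \ref{lem:DI}, solutions exist, are unique and do not move apart. In particular, every equilibrium is Lyapunov stable.

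Let $\lambda^*$ be a multiplier. Define a state $z^*$ by $\bm x=\bm x^*$, by $\lambda_{ik}=\xi_{jk}=\lambda_k^*$, and by the flows for which $r_{ik}^*=g^k(\bm x^*)/|I_k|\le0$ (Lemma \ref{lem:flow}). By the KKT conditions, $z^*$ is an equilibrium. For $V=\frac12\|z-z^*\|^2$, convexity and concavity give $\dot V\le-W$, where
\begin{align*}
W&\triangleq\mathcal H(\bm x,\bm w;\bm\lambda^*,\bm\xi^*)-\mathcal H(\bm x^*,\bm w^*;\bm\lambda,\bm\xi)\\
&=\big(f(\bm x)+\lambda^{*T}\bm g(\bm x)-f(\bm x^*)\big)+\sum_k\Big(\sum_{i\in I_k}\lambda_{ik}|r^*_{ik}|+\frac12\sum_{i\in I_k^0}[r_{ik}]_+^2+\frac12\sum_{j\in J_k^0}(\lambda_{j'k}-\xi_{jk})^2\Big).
\end{align*}
All terms are nonnegative, and the first vanishes only at $\bm x^*$. Hence the $\omega$-limit set $\Lambda$ of a given solution is nonempty, compact and invariant, and $W=0$ on it. On $\Lambda$ we thus have
\begin{equation}\label{eq:limit}
\bm x=\bm x^*,\qquad r_{ik}\le0\ \ (i\in I_k^0),\qquad \xi_{jk}=\lambda_{j'k}\ \ (j\in J_k^0),\qquad \mu_{ik}=\lambda_{ik}\ \ (i\in I_k).
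\end{equation}
We show that $\Lambda$ contains an equilibrium.

If $g^k(\bm x^*)<0$, then $W=0$ forces $\lambda_{ik}=0$ for all $i\in I_k$. All states of constraint $k$ are then constant along solutions in $\Lambda$.

If $g^k(\bm x^*)=0$, then along solutions in $\Lambda$ we have $\dot\lambda_{ik}=r_{ik}+\nu_{ik}$, with $\nu_{ik}\ge0$ and $\sum_ir_{ik}=0$. So $\sum_i\lambda_{ik}$ is nondecreasing. For $i\in I_k^0$, the multiplier $\lambda_{ik}$ is nonincreasing by \eqref{eq:limit}. Let $\Lambda'\subset\Lambda$ be the $\omega$-limit set of a solution in $\Lambda$, and take a solution in $\Lambda'$. These monotone quantities are constant along it. Therefore $\dot\lambda_{ik}=r_{ik}$ for all $i\in I_k$, and $\lambda_{ik}$ is constant for $i\in I_k^0$.

Call a tree edge $\{i,j\}$, with $i\in I_k$ and $j\in J_k$, \emph{still} if $\lambda_{ik}$ and $w_{jik}$ are constant along this solution.
\begin{itemize}[leftmargin=*]
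\item The edge at a leaf $i\in I_k$ is still, because $\lambda_{ik}$ is constant and $r_{ik}=0$ determines $w_{jik}$.
\item The edge at a leaf $j\in J_k$ is still, because its flow is zero and $\lambda_{j'k}=\xi_{jk}$ gives $\dot\xi_{jk}=0$.
\item Suppose that all edges but one at a non-leaf $i\in I_k$ are still. Then $\lambda_{ik}$ is constant, so $r_{ik}=0$, which determines the last flow. The last edge is thus still.
\item Suppose the same at a non-leaf $j\in J_k$. Its flows have sum zero, so all are constant. By \eqref{eq:alg}, its neighbors then have equal multipliers. One of these is constant, so the last edge is still.
\end{itemize}
By induction from the leaves, all edges are still. The chosen solution is therefore an equilibrium in $\Lambda$. The distance from the original solution to it is nonincreasing, so that solution converges to it. This proves (E1).

Finally, let $\lambda^*$ be unique and positive. Every equilibrium satisfies \eqref{eq:limit}, and $\dot{\bm w}=\bm0$ gives $\lambda_{ik}=\hat\lambda_k$, independent of $i$. Moreover $r_{ik}\le0$ and $\hat\lambda_kr_{ik}=0$. So $(\bm x^*,\hat\lambda)$ satisfies the KKT conditions, and $\hat\lambda=\lambda^*$. Then all $r_{ik}$ vanish, and Lemma \ref{lem:flow} determines the flows. This proves (E2).
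\end{IEEEproof}

\subsection{Lower Bounds on the Order}
We use \emph{test instances} with three kinds of agents.
\begin{itemize}[leftmargin=*]
\item A \emph{hub} only relays: $\Omega_i=\{0\}$, $f_i(x_i)=x_i^2$ and $\bm g_i=\bm0$.
\item There are $p$ \emph{loads}. The $j$th has the data of a hub, except that $\bm g_i\equiv b_j\in\mathbb R^M$ with $\|b_j\|_\infty\le1/p$.
\item There are $q\ge1$ \emph{probes}, with $\Omega_i=[-2,2]^M$, $f_i(x_i)=\frac12\|x_i-2\cdot\bm1\|^2$ and $\bm g_i(x_i)=x_i$.
\end{itemize}
Only $b=(b_1,\dots,b_p)$ varies, and we write $\mathcal F(z,b)$. Placing every probe at $-\frac32\bm1$ gives a Slater point. With $\sigma=\sum_jb_j$, the solution is
\begin{equation}\label{eq:test}
x_i^*=-\sigma/q\ \text{ at every probe},\qquad\lambda^*=2\cdot\bm1+\sigma/q,
\end{equation}
and this multiplier is unique and positive. We use $\sigma$ and the partial sums $u_j=b_1+\dots+b_j$, $1\le j<p$, as coordinates, and write $b=b(u,\sigma)$.

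Let $\mathcal T_p$ be the tree formed by a path of hubs $1,\dots,p$, with load $j$ and probe $j$ attached as leaves to hub $j$. Its maximum degree is $2$ for $p=1$, $3$ for $p=2$, and $4$ otherwise. The idea of the bound is that each hub needs $M$ states to steer its probe, while the hubs together need $(p-1)M$ further states to record $u$. To add these two counts, we use $p$ copies of the network, one for each probe.

Fix an exact algorithm on $\mathcal T_p$, possibly with link terms, and an equilibrium $z^*$ for $b=0$. Let $E$ be the space of conservation laws, viewed as a subspace of the full state space. Call $z$ \emph{normalized} if $P_E(z-z^*)=0$. By (E2), each test instance has at most one normalized equilibrium.

We enforce normalization by a linear feedback that is local at probe $j$. Let $R_j$ be the coordinate projection that sets the block of probe $j$ to zero. Put $E_j=E\cap\ker R_j$, and let $E_j'$ be its orthogonal complement in $E$. The operator $Q_j=P_{E_j'}R_j|_{E_j'}$ is positive definite. Set
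\[
A_j\triangleq P_{E_j}+R_jQ_j^{-1}P_{E_j'} .
\]
Then $P_EA_j=P_E$ and $A_jP_E=A_j$, and the probe-$j$ block of $A_jz$ depends only on the probe-$j$ block of $z$. Along solutions of
\begin{equation}\label{eq:mod}
\dot z\in\mathcal F(z,b)-A_j(z-z^*)-\mathcal N_Z(z),
\end{equation}
the vector $y=P_E(z-z^*)$ satisfies $\dot y=-y$. Hence the equilibria of \eqref{eq:mod} are exactly the normalized equilibria of the algorithm.

The next lemma converts stability into solvability of perturbed equations. It adapts the translation-operator method of \cite{KZ}, which also underlies Brockett's condition \cite{Brockett}.

\begin{lemma}\label{lem:fix}
There is a compact neighborhood $B$ of $z^*$ in $Z$ with the following property. For any locally Lipschitz $F^n\rightsquigarrow\mathcal F$, there are $\varepsilon>0$ and $n_0$ such that the system
\begin{equation}\label{eq:fix}
F^n(z^j,b^j(\theta))-A_j(z^j-z^*)\in\mathcal N_Z(z^j)\quad(1\le j\le p),\qquad\theta=\Phi(z^1,\dots,z^p,\theta)
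\end{equation}
has a solution in $B^p\times\Theta$ whenever $n\ge n_0$, $\Theta$ is a closed cube, the maps $b^j$ are continuous with $\|b^j(\theta)\|\le\varepsilon$, and $\Phi:B^p\times\Theta\to\Theta$ is continuous.
\end{lemma}
\begin{IEEEproof}
Consider first the algorithm with $b=0$. By stability, choose $\rho>0$ so that solutions starting within $\rho$ of $z^*$ stay within $1/2$. Choose $\rho'>0$ so that those starting within $\rho'$ stay within $\rho/2$. Every normalized solution converges to $z^*$. There is $T>0$ such that every normalized solution starting within $\rho$ comes within $\rho'$ by time $T$. Otherwise, part 3) of Lemma \ref{lem:DI} would give one that stays at distance at least $\rho'$ forever.

For $\delta>0$, let
\[
B^\circ=\{z\in Z:\|z-z^*\|<\rho,\ \|P_E(z-z^*)\|<\delta\},\qquad B=\overline{B^\circ}.
\]
We claim that, for small $\delta$, every solution of \eqref{eq:mod} with $b=0$ and $z(0)\in B$ satisfies
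\begin{equation}\label{eq:trap}
\|z(t)-z^*\|<1\ \ (0\le t\le2T),\qquad z(t)\in B^\circ\ \ (T\le t\le2T)
\end{equation}
wherever it is defined. The bound on $P_E(z-z^*)$ follows from $\dot y=-y$. If one of the other bounds failed along a sequence $\delta\to0$, we could stop each solution at its first failure and apply part 3) of Lemma \ref{lem:DI}. The limit would be a normalized solution of the algorithm that contradicts the choice of $\rho$ or $T$. Fix a $\delta$ that works for all $j$; this fixes $B$.

Let $\varphi^j_t(z,b)$ be the flow of \eqref{eq:mod} with $F^n$ in place of $\mathcal F$. The same limiting argument, now with $n\to\infty$ and $b\to0$, gives $n_0$ and $\varepsilon$ such that this flow satisfies \eqref{eq:trap} for $z\in B$, $n\ge n_0$ and $\|b\|\le\varepsilon$. For $0<t\le T$, define on $B^p\times\Theta$
\[
\Psi_t(z^1,\dots,z^p,\theta)=\big(\varphi_t^1(z^1,b^1(\theta)),\dots,\varphi_t^p(z^p,b^p(\theta)),\Phi(z^1,\dots,z^p,\theta)\big).
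\]
At a fixed point, each $z^j$ is $t$-periodic. Some multiple of $t$ lies in $[T,2T]$, so the fixed point lies in $O=(B^\circ)^p\times\Theta$. This set is convex and relatively open in $Z^p\times\Theta$. The map $\Psi_T$ takes values in $O$, so it is linearly homotopic to a constant within $O$. By part 1) of Lemma \ref{lem:top}, every $\Psi_t$ has a fixed point.

Take a limit of these fixed points as $t\to0$. Every $\tau\in[0,T]$ is approximated by multiples of $t$, so the limiting $z^j$ is fixed by $\varphi^j_\tau(\cdot,b^j(\theta))$. Hence the limit solves \eqref{eq:fix}.
\end{IEEEproof}

We say that agent $i$ \emph{can rest} at $z$ if some element of $\mathcal F(z)-\mathcal N_Z(z)$ has zero $i$th block. In an unshared algorithm, a state at which every agent can rest is an equilibrium.

\begin{theorem}\label{thm:lower}
Suppose that the hubs of an exact algorithm on $\mathcal T_p$ satisfy
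\begin{equation}\label{eq:few}
m_1+\dots+m_p<(2p-1)M.
\end{equation}
Then $p\ge2$, and some test instance has a state at which every agent can rest although $\bm g(\bm x)\not\le\bm0$. In particular, the algorithm is not unshared.
\end{theorem}
\begin{IEEEproof}
Let $\mathcal K$ be the set of pairs $(u,z)$ such that $\|u\|_\infty\le1/(2p)$ and $z\in B$ is a normalized equilibrium for $b(u,0)$. It is compact because $\mathcal F$ is regular. We claim that the hub states $(s_1,\dots,s_p)$ do not determine $u$ on $\mathcal K$. For $p=1$ the vector $u$ is empty, so the claim implies $p\ge2$.

Suppose that they do. By part 3) of Lemma \ref{lem:top}, $u=U(s_1,\dots,s_p)$ on $\mathcal K$, where $U$ is a uniform limit of Lipschitz maps $U^n$.

\emph{Step 1: an unsolvable system.} Apply part 1) of Lemma \ref{lem:DI} to each agent term and each link term, as a function of its own variables. Summing gives $F^n\rightsquigarrow\mathcal F$. Probe $j$ is adjacent only to hub $j$, whose data and decision are fixed. So the probe-$j$ block of $F^n(z,b)-A_j(z-z^*)$ is a function $h_j^n(a_j,s_j)$ of the state $a_j$ of that probe and of $s_j$ alone.

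Let $P_j$ be the projection onto the state set of probe $j$, and let $x(a_j)\in\mathbb R^M$ be the decision contained in $a_j$. Consider the following equations in $s_j\in S_j$ and in vectors $\zeta_j$ of the same dimension as $a_j$:
\begin{equation}\label{eq:over}
\begin{aligned}
\zeta_j-P_j\zeta_j-h_j^n(P_j\zeta_j,s_j)&=e_j^n,&&1\le j\le p,\\
x(P_j\zeta_j)&=\eta_j^n,&&1\le j\le p,\\
U^n(s_1,\dots,s_p)&=\eta_0^n.
\end{aligned}
\end{equation}
The first line has as many equations as the $\zeta_j$ have components. The other lines have $pM+(p-1)M$ equations. By \eqref{eq:few}, there are more equations than unknowns. The left-hand side is locally Lipschitz, so part 2) of Lemma \ref{lem:top} provides a right-hand side of norm less than $1/n$ for which \eqref{eq:over} has no solution. Let $\tilde F^n$ be $F^n$ with the constant $e_j^n$ added to the block of probe $j$, for every $j$. Then $\tilde F^n\rightsquigarrow\mathcal F$.

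\emph{Step 2: a solution of that system.} Apply Lemma \ref{lem:fix} to $\tilde F^n$. Let $\theta=(u,\sigma^1,\dots,\sigma^p)$ range over a cube $\Theta$ centered at zero, of half-width at most $1/(2p)$ and so small that $b^j(\theta)=b(u,\sigma^j)$ has norm at most $\varepsilon$. Write $\hat a_j$ and $\hat s_j$ for the states of probe $j$ and hub $j$ in the $j$th copy $z^j$. Take
\[
\Phi=P_\Theta\big(u-U^n(\hat s_1,\dots,\hat s_p)+\eta_0^n,\ \ \sigma^1+x(\hat a_1)-\eta_1^n,\ \dots,\ \sigma^p+x(\hat a_p)-\eta_p^n\big).
\]
We obtain a solution of \eqref{eq:fix} for every large $n$. Pass to a convergent subsequence.

In the limit, $z^j$ is an equilibrium of \eqref{eq:mod}, so it is the normalized equilibrium for $b(u,\sigma^j)$. By (E1) and \eqref{eq:test}, $x(\hat a_j)=-\sigma^j/p$. Since $P_\Theta$ acts coordinatewise, $\theta=\Phi$ gives $\sigma^j=(1-1/p)\sigma^j$, that is, $\sigma^j=0$. All copies now have the same data, so $z^1=\dots=z^p$ and $(u,z^1)\in\mathcal K$. Thus $U(\hat s_1,\dots,\hat s_p)=u$, and $\theta=\Phi$ gives $u=0$.

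For large $n$ in the subsequence, $\theta$ is therefore interior to $\Theta$, and the projection in $\Phi$ is inactive. This means that $x(\hat a_j)=\eta_j^n$ and $U^n(\hat s_1,\dots,\hat s_p)=\eta_0^n$. By \eqref{eq:fix}, the vector $\nu_j=h_j^n(\hat a_j,\hat s_j)+e_j^n$ is normal at $\hat a_j$ to the state set of probe $j$. So $\zeta_j=\hat a_j+\nu_j$ satisfies $P_j\zeta_j=\hat a_j$, and $(\zeta_j,\hat s_j)_j$ solves \eqref{eq:over}. This contradiction proves the claim.

\emph{Step 3: splicing.} By the claim, there are $(u,z),(u',z')\in\mathcal K$ with the same hub states and $u\ne u'$. After exchanging them if necessary, some $u_j-u_j'$ has a positive component. Use the states and data of $(u,z)$ on hubs $1,\dots,j$ and their leaves, and those of $(u',z')$ elsewhere. This gives a test instance with total load $u_j-u_j'$. Every agent sees the same states and data as at one of the two equilibria, so it can rest. All probes have decision zero, so $\bm g(\bm x)=u_j-u_j'\not\le\bm0$. For an unshared algorithm this would contradict (E1).
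\end{IEEEproof}

\begin{remark}
Step 3 is the crossing argument of mechanism theory (see \cite{MR}). In the spliced state, all selections are consistent except on the link between hubs $j$ and $j+1$. Hence any exact algorithm satisfying \eqref{eq:few} acquires an infeasible equilibrium if the two ends of that one link make their selections separately.
\end{remark}

The bound $3M/2$ remains true without stability or uniqueness. It needs only a local continuous branch of equilibria, in the manner of \cite{MR}. Let $h=M+1$, and let $\mathcal C$ be $\mathcal T_{2h}$ with all probes removed except the first and the last. Its maximum degree is three.

\begin{theorem}\label{thm:weak}
Consider an unshared algorithm of order $m$ on $\mathcal C$. Suppose that $\bm x=\bm x^*$ at every equilibrium of every test instance, and that an equilibrium can be chosen continuously in $b$ on some nonempty open set. Then $m\ge\lceil3M/2\rceil$.
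\end{theorem}
\begin{IEEEproof}
Restrict the continuous branch to a closed cube with center $(\bar u,\bar\sigma)$. Suppose that $(u,\sigma)$ and $(u',\sigma')$ give the same pair $(s_j,s_{j+1})$ of hub states. Splicing between these hubs gives an equilibrium with total load $u_j+\sigma'-u_j'$, at which the two probes have decisions $-\sigma/2$ and $-\sigma'/2$. By \eqref{eq:test}, $\sigma=\sigma'$ and $u_j=u_j'$.

Put $y_j=(s_{2j-1},s_{2j})$ for $1\le j\le h$. By part 3) of Lemma \ref{lem:top}, along the branch we have $\sigma=\Sigma_j(y_j)$ and $u=U(y_1,\dots,y_h)$, with continuous $\Sigma_j$ and $U$. Define
\[
G(u,\sigma^1,\dots,\sigma^h)=\big(U(y_1,\dots,y_h),\Sigma_1(y_1),\dots,\Sigma_h(y_h)\big),\qquad y_j=y_j(u,\sigma^j).
\]
This map preserves each $\sigma^j$, and it preserves $u$ when all $\sigma^j$ equal $\bar\sigma$. So the linear homotopy from $G$ to the identity takes the value $(\bar u,\bar\sigma,\dots,\bar\sigma)$ only at that point. By the Brouwer degree, the image of every continuous map uniformly close to $G$ has nonempty interior.

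Replace $U$ and the $\Sigma_j$ by Lipschitz approximations. The vectors $y_j$ have at most $2hm$ components in total, so part 2) of Lemma \ref{lem:top} gives $2hm\ge(2h-1)M+hM$. Hence $2m\ge3M-M/h>3M-1$.
\end{IEEEproof}

Finally, we combine the upper and lower bounds.

\begin{theorem}\label{thm:main}
Let $M\ge1$ and $\Delta\ge2$. The least $m$ such that every connected graph of maximum degree at most $\Delta$ has an exact algorithm of order at most $m$ is given by the following table.
\begin{center}
\begin{tabular}{lccc}
\hline
&$\Delta=2$&$\Delta=3$&$\Delta\ge4$\\ \hline
link terms allowed&$M$&$M$&$M$\\
unshared&$M$&$\lceil3M/2\rceil$&$2M$\\ \hline
\end{tabular}
\end{center}
\end{theorem}
\begin{IEEEproof}
Theorem \ref{thm:lower} with $p=1$ gives $m\ge M$ in both rows. For unshared algorithms it gives $m\ge2M-M/p$ on $\mathcal T_p$. Taking $p=2$ gives $m\ge\lceil3M/2\rceil$ for $\Delta\ge3$, and taking $p=M+1$ gives $m\ge2M$ for $\Delta\ge4$.

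The first row is attained by \cite{LZH}. For the second row we use Theorem \ref{thm:conv} and \eqref{eq:count}. If $\Delta=2$, then $m_i=M$ for all $i$. If $\Delta=3$, exchange the two color classes between consecutive values of $k$. Then $m_i\le\lfloor M/2\rfloor+2\lceil M/2\rceil=\lceil3M/2\rceil$.

For arbitrary $\Delta$, root the spanning tree and subdivide each edge by a fictitious agent with the data of a hub. Let $I_k$ consist of the real agents. Each fictitious agent has a constant decision and $M$ flow states, and we store these states at the child end of its edge. Their update involves only the two ends of that edge. A real agent needs only flows stored by itself or by its children. This gives an exact unshared algorithm on $\mathcal G$ of order $2M$.
\end{IEEEproof}

By \eqref{eq:count}, order $M$ is also attained without link terms whenever some spanning tree has all its vertices of degree at least three in one color class. This includes stars and all graphs with a Hamiltonian path, such as rectangular grids.

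\section{Examples}
In this section, we write out the algorithm on a small network and then illustrate the obstruction.

\begin{example}
The first example of \cite{LZH} has four agents on a cycle and $M=2$. Take the spanning path $1$--$2$--$3$--$4$, with $I_k=\{1,3\}$ for both constraints. The agents keep $\lambda_1,w,\lambda_3,\xi\in\mathbb R^2$, respectively. The residuals and prices are
\begin{gather*}
r_1=\bm g_1+\tfrac12\bm g_2+w,\qquad r_3=\tfrac12\bm g_2+\bm g_3+\bm g_4-w,\\
\mu_1=\lambda_1+[r_1]_+,\qquad\mu_2=\tfrac12(\mu_1+\lambda_3),\qquad\mu_3=\mu_4=\lambda_3.
\end{gather*}
The decisions follow the first line of \eqref{eq:alg}, and
\[
\dot\lambda_1\in r_1-\mathcal N_{\mathbb R_+^2}(\lambda_1),\quad\dot w=\tfrac12(\lambda_3-\mu_1),\quad\dot\lambda_3\in r_3+\xi-\lambda_3-\mathcal N_{\mathbb R_+^2}(\lambda_3),\quad\dot\xi=\lambda_3-\xi.
\]
This algorithm is exact and has the same order as that of \cite{LZH}. It has no sign function and no gain to choose.
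\end{example}

\begin{example}
Take the six-agent tree $\mathcal T_2$ with $M=1$ and $b=(\frac12,0)$. The optimal decision of each probe is $-\frac14$, and $\lambda^*=\frac94$.

For the sign dynamics, the state with $\bm x=\bm0$ and all $\lambda_i=2$ is the equilibrium for both $b=(\frac12,-\frac12)$ and $b=(0,0)$. For $b=(\frac12,0)$, every agent can rest at this state if hub 1 evaluates the sign on the central link as $1/(2K)$ and hub 2 evaluates it as $0$. The constraint is then violated by $\frac12$. By Theorem \ref{thm:lower}, every exact algorithm of order one on $\mathcal T_2$ has such an infeasible state in some test instance.

In \eqref{eq:alg} with hub 1 in $I_1$, the multiplier of hub 1 converges to $\frac94$. The flows of hub 2 toward hub 1, probe 2 and load 2 converge to $(-\frac14,\frac14,0)$. The two hubs keep three independent states in total, which is the minimum for an exact unshared algorithm.
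\end{example}

\section{Conclusion}
The least order of exact distributed dynamics for $M$ coupled inequality constraints has been determined for every degree bound. It is $M$ with shared switching and $\lceil\min\{\Delta,4\}M/2\rceil$ without it. The bound $2M$ uses both stability and (E2); under the weaker hypotheses of Theorem \ref{thm:weak}, only $\lceil3M/2\rceil$ has been proved. A formula for the least order on an arbitrary given graph remains open.

\end{document}
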